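# A LOCAL MULTIPLIER RULE FOR ANALYTIC MIXED CONSTRAINTS, WITHOUT RANK HYPOTHESIS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove the Euler–Lagrange multiplier rule for optimal control problems with real analytic data and mixed constraints, with no rank hypothesis or other constraint qualification. On a compact interval where a weak local minimizer is analytic, it admits nontrivial analytic multipliers outside a finite set. A strict $W^{1,1}$ local minimizer whose control is merely bounded and measurable is analytic, and so satisfies the rule, on an open dense set of times. The results cover the problem of Lagrange and differential-algebraic systems of arbitrary or undefined index. The multipliers of inequality constraints are shown to be nonnegative in the normal case. The proof rests on an existence theorem for underdetermined analytic differential equations whose linearization is right invertible along a single solution. Examples show that the rule is false for $C^\infty$ data, and that neither the Weierstrass nor the transversality condition holds in this generality. A transversality condition is recovered under additional hypotheses at the endpoints.

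**Key words.** multiplier rule, nonregular mixed constraints, differential-algebraic systems, analytic data

**AMS subject classifications.** 49K15, 34A09, 12H05

## 1. Introduction.

In mathematical programming, the multiplier rule in Fritz John form requires no constraint qualification. For a pointwise constraint $h(t,x(t),u(t))=0$ in a dynamic problem, the known theorems do require one. The classical assumption is that $D_uh$ has maximal rank [5, 12]. Clarke and de Pinho [6] gave it a general geometric form, the bounded slope condition, and showed that a qualification imposed along the optimal process suffices for the Euler equation. The Dubovitskii–Milyutin theory dispenses with qualifications for inequality constraints, but keeps the rank hypothesis for equalities (see [8]).

We ask here whether the hypothesis is needed at all. The difficulty can be seen in the constraint
$$z=i\,y\,z'+y^2,\qquad y\in\mathbb R,\ z\in\mathbb C. \tag{1.1}$$
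Its linearization along the zero arc is $z=0$, which leaves $y$ free. To obtain a multiplier rule, one must therefore produce exact solutions that leave the zero arc and return to it, with $y$ close to a small multiple of a given bump. But for small $y\ne0$, equation (1.1) is a singularly perturbed differential equation with a rapidly oscillating mode, and its order changes wherever $y$ vanishes. Solutions exist as formal series, but these series need not converge. Exponentially small obstructions do occur in equations of this kind, and in Section 5 we use them to show that the multiplier rule is false for $C^\infty$ data.

Our principal result, Theorem 2.1, is that for analytic data the rule holds along any analytic piece of a weak local minimizer, outside a finite set, with no hypothesis on the rank. Theorem 2.2 shows that for strict $W^{1,1}$ local minimizers with bounded controls, such pieces fill an open dense set. Neither theorem asserts a Weierstrass condition, or a junction condition at the exceptional times.

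The required variations are supplied by Theorem 3.1. To prove it, we consider all the analytic differential equations satisfied by the formal solution, and show that this enlarged system is always generically controllable. The exponentially small errors can then be absorbed by the free variables.

Section 4 specializes the results, and Section 5 compares them with earlier work and gives the counterexamples. The two longer proofs occupy Sections 6 and 7. Throughout, a function is analytic on a compact interval if it extends analytically to a neighborhood of it.

## 2. A multiplier rule without constraint qualification.

We consider the problem
$$(P)\quad\left\{\begin{array}{l}\text{Minimize } J(x,u):=\ell(x(a),x(b))+\displaystyle\int_a^b\Lambda(t,x(t),u(t))\,dt\ \text{ subject to}\\[4pt] x'=f(t,x,u),\quad h(t,x,u)=0,\quad g(t,x,u)\le0\quad\text{a.e.},\\[2pt] (x(a),x(b))\in E.\end{array}\right.$$
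Here $x:[a,b]\to\mathbb R^n$ is absolutely continuous and $u:[a,b]\to\mathbb R^m$ is bounded and measurable. The functions $h$ and $g$ have any finite number of components. The only standing hypothesis is that *$f,\Lambda,h,g$ are real analytic in $(t,x,u)$*. The function $\ell$ and the set $E$ are arbitrary.

An admissible process $(x_*,u_*)$ is a *weak local minimum* if it minimizes $J$ among the admissible processes uniformly close to it in both $x$ and $u$. It is a *strict $W^{1,1}$ local minimum* if $J(x,u)>J(x_*,u_*)$ for every other admissible process with $x$ close to $x_*$ in $W^{1,1}$.

Set
$$H:=\langle p,f\rangle-\lambda_0\Lambda-\langle\lambda,h\rangle-\langle\gamma,g\rangle .$$
A *multiplier* on a relatively open set of times consists of $\lambda_0\in\{0,1\}$ and analytic functions $p,\lambda,\gamma$ which satisfy, along $(x_*,u_*)$, the **Euler equations**
$$-p'=D_xH,\qquad 0=D_uH,$$
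the **complementarity conditions** $\gamma_ig_i=0$, and the **nontriviality condition** that $(\lambda_0,p,\lambda,\gamma)$ vanishes identically on no subinterval. The multiplier is *abnormal* if $\lambda_0=0$.

**THEOREM 2.1.** *Let $(x_*,u_*)$ be a weak local minimum for $(P)$ which is analytic on a nondegenerate compact interval $I\subset[a,b]$. Then there is a finite set $Z$ such that $(x_*,u_*)$ admits a multiplier on $I\setminus Z$. More precisely, exactly one of the following holds.*

1. *There is an abnormal multiplier on $I\setminus Z$.*
2. *No subinterval of $I$ carries an abnormal multiplier, and there is a unique multiplier on $I\setminus Z$ with $\lambda_0=1$. It is meromorphic on $I$, and $\gamma\ge0$.*

We make no claim about the sign of $\gamma$ in the first case. The next result removes the a priori regularity of the minimizer.

**THEOREM 2.2.** *Let $(x_*,u_*)$ be a strict $W^{1,1}$ local minimum for $(P)$, with $u_*$ bounded and measurable. After modification of $u_*$ on a null set, every point of an open dense subset of $[a,b]$ has a neighborhood on which $(x_*,u_*)$ is analytic and admits a multiplier, as described in Theorem 2.1.*

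Theorem 2.1 is derived in the next section, and Theorem 2.2 is proved in Section 7.

## 3. The existence of variations.

We write $j^kw=(w,w',\dots,w^{(k)})$. Let $w=(y,z)$, where $y$ and $z$ are real vectors, and consider
$$z=G(t,j^{k_0}w). \tag{3.1}$$
Here $k_0\ge1$, and $G$ is analytic near $(t_0,0)$ and satisfies $G=O(|j^{k_0}w|^2)$. The right side may involve derivatives of $z$ in any manner.

**THEOREM 3.1.** *There exists $\delta>0$ with the following property. Let $\alpha<\beta$ lie in $(t_0-\delta,t_0+\delta)$, let $N\ge2k_0$, and let $\xi$ be a real polynomial map divisible by $(t-\beta)^N$. Suppose that either*

*(i) $\xi$ is divisible by $(t-\alpha)^N$; or*

*(ii) an analytic map $e$ of a finite jet of $w$ at $\alpha$ is given, with $e(0)=0$, whose linear part $e'$ satisfies $e'(\xi,0)=0$ and is onto when restricted to $z=0$.*

*Then for all small real $\varepsilon$, equation (3.1) has a solution $w_\varepsilon$, holomorphic in $|t-t_0|\le\delta$ and real for real $t$, such that*
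$$w_\varepsilon=\varepsilon(\xi,0)+O(\varepsilon^2)$$
*uniformly on that disc. It is divisible by $(t-\beta)^N$. In case (i) it is divisible by $(t-\alpha)^N$, and in case (ii) it satisfies $e(w_\varepsilon)=0$.*

The proof is given in Section 6. To apply the theorem we need a linear alternative, familiar in algebraic systems theory [10]. An asterisk on a differential operator denotes its formal adjoint.

**PROPOSITION 3.2.** *Let $L$ be a matrix of linear differential operators with coefficients analytic on $I$. Either $LQ=\mathrm{Id}$ for a matrix $Q$ of differential operators with coefficients meromorphic on $I$, or there is a finite set $Z$ such that $L^*\nu=0$ has a nonzero analytic solution on each component of $I\setminus Z$.*

*Proof.* Euclidean division is available for scalar operators with meromorphic coefficients. Invertible column operations therefore reduce $L$ to a lower triangular matrix $T$. We append zero columns if necessary, so that each row has a diagonal entry. If all the $T_{ii}$ are nonzero and of order zero, then $T$ has a right inverse, and so does $L$.

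Otherwise, let $i$ be the first index for which this fails. Let $Z$ contain all the poles that have occurred, and the zeros of the leading coefficients of the nonzero $T_{jj}$. Off $Z$, the equation $L^*\nu=0$ is equivalent to $T^*\nu=0$. Take $\nu_j=0$ for $j>i$, let $\nu_i$ be a nonzero analytic solution of $T_{ii}^*\nu_i=0$, and solve successively for $\nu_{i-1},\dots,\nu_1$. □

**Proof of Theorem 2.1.** Let $g^0$ consist of the components of $g$ that vanish identically along the process on $I$. The others have finitely many zeros, which we put in $Z$, and their multipliers must vanish. With $v=(x-x_*,u-u_*)$, set
$$F(v):=(f-x',\,-h,\,-g^0).$$
Let $L$ be the linearization of $F$ at $0$, and let $c(t)$ be the gradient of $\Lambda$ in $(x,u)$ along the process. For $\nu=(p,\lambda,\gamma)$, the Euler equations read $L^*\nu=\lambda_0c$.

The second alternative of Proposition 3.2 gives case 1. Suppose then that $LQ=\mathrm{Id}$, and add the poles of $Q$ to $Z$. Since $Q^*L^*=\mathrm{Id}$, there is no abnormal multiplier on any subinterval, and the only candidate with $\lambda_0=1$ is $\nu:=Q^*c$.

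Fix an interior point $t_0$ of $I\setminus Z$. Introduce a slack variable $s$, write $\tilde s=(0,0,s)$, and substitute
$$v=(\mathrm{Id}-QL)y+Q(\tilde s+z). \tag{3.2}$$
Then $Lv=\tilde s+z$, so the equation $F(v)=\tilde s$ becomes $z=Lv-F(v)$. This has the form (3.1), with $(y,s)$ in the role of $y$.

Take $[\alpha,\beta]$ small around $t_0$, put $\Pi=(t-\alpha)(t-\beta)$, and let $N$ be even and large. Let $\xi=(\xi_0,\xi_1)$ be divisible by $\Pi^N$, with $\xi_1/\Pi^N>0$ on $[\alpha,\beta]$. For the solutions given by Theorem 3.1(i), we have $s_\varepsilon/\Pi^N=\varepsilon\xi_1/\Pi^N+O(\varepsilon^2)$. Hence $s_\varepsilon\ge0$ on $[\alpha,\beta]$ for small $\varepsilon>0$. The corresponding $v_\varepsilon$, extended by zero outside $[\alpha,\beta]$, defines an admissible process. Optimality and integration by parts give
$$0\le\int_\alpha^\beta\langle c,(\mathrm{Id}-QL)\xi_0+Q\tilde\xi_1\rangle\,dt=\int_\alpha^\beta\big\{\langle c-L^*\nu,\xi_0\rangle+\langle\gamma,\xi_1\rangle\big\}\,dt .$$
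By the density of polynomials, $L^*\nu=c$ and $\gamma\ge0$ near $t_0$. □

We now turn to transversality. Suppose that the process is analytic near $a$. Let $V_a$ be the space of values at $a$ of the state components of germs of analytic solutions of $Lv=0$. Define $V_b$ likewise, and put $V=V_a\times V_b$. Thus $V^\perp$ records the explicit and hidden constraints on the state at the endpoints. It is $\{0\}$ when $g$ is absent and $D_uh$ has maximal rank.

**THEOREM 3.3.** *Let $g$ be absent, and let the weak local minimum $(x_*,u_*)$ be analytic near $a$ and $b$. Suppose that near each of these points $L$ has a differential right inverse with analytic coefficients. Let $\ell$ be $C^1$, and let $E$ be an analytic manifold whose normal space $N_E$ at $(x_*(a),x_*(b))$ satisfies $N_E\cap V^\perp=\{0\}$. Then the multipliers with $\lambda_0=1$ near $a$ and $b$ satisfy*
$$(p(a),-p(b))\in\nabla\ell(x_*(a),x_*(b))+N_E+V^\perp .$$

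*Proof.* Make the substitution (3.2) near both endpoints. Use the time variables $a+t$ and $b-t$ to combine the results into one system (3.1) near $t_0=\alpha=0$. Let $e$ be given by regular local equations of $E$.

The operator $\mathrm{Id}-QL$ projects onto $\ker L$. The endpoint values corresponding to $z=0$ therefore fill $V$, and the condition $N_E\cap V^\perp=\{0\}$ is the surjectivity required in Theorem 3.1(ii). Any $X=(X_a,X_b)\in V\cap N_E^\perp$ arises from a polynomial $\xi$ as in that theorem. The resulting admissible variations, for both signs of $\varepsilon$, give
$$\langle\nabla\ell,X\rangle+\langle p(b),X_b\rangle-\langle p(a),X_a\rangle=0 .$$
This is the assertion. □

## 4. The problem of Lagrange and differential-algebraic systems.

Consider the minimization of $\ell(x(a),x(b))+\int_a^b\Lambda(t,x,u,x')\,dt$ over Lipschitz arcs $x$ and bounded controls $u$, subject to arbitrary boundary conditions and
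$$h(t,x,u,x')=0\quad\text{a.e.}$$
This is the case of $(P)$ in which the control is $(u,v)$ and $f=v$. Since $p=D_v(\lambda_0\Lambda+\langle\lambda,h\rangle)$, nontriviality bears on $(\lambda_0,\lambda)$ alone. Theorems 2.1 and 2.2 give:

**COROLLARY 4.1.** *Let $\Lambda$ and $h$ be analytic. If $(x_*,u_*)$ is a weak local minimum that is analytic on $[a,b]$, then outside a finite set there exist $\lambda_0\in\{0,1\}$ and an analytic function $\lambda$, not both zero on any subinterval, such that $\mathcal L:=\lambda_0\Lambda+\langle\lambda,h\rangle$ satisfies*
$$\frac{d}{dt}D_v\mathcal L=D_x\mathcal L,\qquad D_u\mathcal L=0$$
*along $(x_*,u_*,x_*')$. For a strict $W^{1,1}$ local minimum, not assumed analytic, the same holds near each point of an open dense set.*

When $u$ is absent, these are the classical equations for the problem of Lagrange. When $u$ is present, they are obtained by formally adjoining the implicit system to the cost. No index reduction is performed, and the system need not have an index.

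As an illustration, minimize $\int_0^1y\,dt$ subject to (1.1) and zero boundary values. Along the zero arc, the equations of the corollary force $\lambda=0$ and then $\lambda_0=0$. So that arc is not a weak local minimum.

## 5. Relation to the literature.

The bounded slope condition of [6] forbids nonzero normals to the constraint set whose control component vanishes. The weak basic constraint qualification of Li and Ye [15, 16] allows some rank deficiency, but it also excludes such normals. In (1.1), they fill a plane at every point of the zero arc.

For nonregular inequality constraints, see [8] and [4]. Those results are global in time and give sign conditions, so in these respects they say more than ours. Moreira and de Oliveira [18] pass from asymptotic conditions to exact ones by means of a further constraint qualification. Kunkel and Mehrmann [14] treat differential-algebraic systems of arbitrary index under constant rank hypotheses on a derivative array. These hypotheses exclude the change of order seen in (1.1).

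The closest antecedent of Theorem 3.1 is the Nash–Gromov implicit function theorem [11, §2.3]. It applies to $C^\infty$ operators, but requires a differential right inverse on an *open set* of jets. We have one only along the reference solution. The first example below shows that the difference is essential.

Several ingredients of our proofs are borrowed.

- The description of controllability as absence of torsion is found in Fliess [10], and the integrability of the torsion forms in [1].
- The reduction to finitely many analytic equations by Weierstrass division follows Artin [2].
- The descent through balls in Proposition 6.1 is modeled on the Newton polygon method for differential polynomials [19, 3].
- Analyticity on an open dense set, and the idea of proving it by repeatedly adjoining costates, are due to Sussmann [20]. He treated systems affine in a scalar control, and has since indicated extensions. We give a proof in Section 7 because we need the statement for mixed constraints.

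The main new ingredient is Proposition 6.1.

**Examples.** The first two rest on the following fact. *For real $s\ne0$, the equation*
$$z=is(\tau^2-1)\frac{dz}{d\tau}+s\tau \tag{5.1}$$
*has no complex solution that is continuous on $[-1,1]$ and locally absolutely continuous inside.*

Indeed, put $\tau=\tanh\sigma$ and $w=z-s\tau$. Then
$$\frac{d}{d\sigma}\big(e^{-i\sigma/s}w\big)=-s\,e^{-i\sigma/s}\operatorname{sech}^2\sigma .$$
Both $w$ and $e^{-i\sigma/s}w$ have limits as $\sigma\to\pm\infty$, so these limits are zero. This is impossible, because
$$\int_{\mathbb R}e^{-i\sigma/s}\operatorname{sech}^2\sigma\,d\sigma=\frac{\pi/s}{\sinh(\pi/2s)}\ne0 .$$

*1. The rule fails for $C^\infty$ data.* Let $\chi$ be smooth, supported in $(2/3,4/3)$, and equal to $1$ on $[3/4,5/4]$. Minimize $\int_0^1y\,dt$ subject to $y'=v$, $v^2\le1$, $z'=u\in\mathbb C$, zero boundary values, and
$$z=\sum_{n\ge1}2^{-n^2}\chi(2^n|y|)\big\{i\,4^{-n}\sin(4^nt)\,u+\cos(4^nt)\big\}.$$
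The right side is smooth, and flat at $y=0$.

If $y\not\equiv0$, then $|y|$ takes the value $2^{-n}$ for every large $n$. On the preceding time interval of length $2^{-n-2}$, only the $n$th term is present, and $\chi=1$. For large $n$, that interval contains two consecutive zeros of $\sin(4^nt)$. Between them, the substitution $\tau=\cos(4^nt)$ gives (5.1), a contradiction.

So the zero process is the only admissible one. Its Euler equations and the complementarity condition force all multipliers, including $\lambda_0$, to vanish on any subinterval.

*2. Transversality can fail for polynomial data.* On $[-1,1]$, with free endpoints, minimize $s(-1)$ subject to $s'=0$, $z'=u\in\mathbb C$, and $z=is(t^2-1)u+st$. By (5.1), only the zero process is admissible. Its multipliers have $\lambda=0$, $p_z=0$, and $p_s$ constant. Transversality, even modulo $V^\perp$, would require $p_s(-1)=\lambda_0$ and $p_s(1)=0$, which contradicts nontriviality. Thus the right inverse in Theorem 3.3 cannot be omitted.

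*3. Poles occur, and the Weierstrass condition can fail.* For the cost $\int_{-1}^1u_1\,dt$ with $x'=u_2$ and $tu_1=0$, the zero process is optimal, and its multiplier has $\lambda=-1/t$. For the cost $-\int u^2dt$ with $x'=u$ and $x=0$, the multiplier has $\lambda_0=1$ and $p=\lambda=0$. Then $H=u^2$ is not maximized at $u_*=0$. Failures of the latter kind are well known for implicit systems [7].

## 6. Proof of Theorem 3.1.

We take $t_0=0$.

**The equations of the formal solution.** Let $\mathcal O_{k_0}$ be the ring of convergent real power series in $(t,j^{k_0}w)$. For $k>k_0$, let $\mathcal O_k$ be the *polynomial* ring over $\mathcal O_{k_0}$ in $w^{(k_0+1)},\dots,w^{(k)}$. These rings are Noetherian and regular. The total derivative $D$ acts on their union $\mathcal O$.

Let $\widehat R$ be the integral domain of formal series $\sum_{d\ge0}A_d$, where $A_d$ is a homogeneous polynomial of degree $d$ in $y,y',\dots$ whose coefficients are convergent series in $t$. By induction on the degree, (3.1) has a unique solution $z=\hat z(y)$ over $\widehat R$ with no terms of degree less than two.

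Substitution of $\hat z$ defines a homomorphism $\mathcal O\to\widehat R$ that commutes with $D$. Its kernel $\mathfrak p$ is a prime ideal, stable under $D$, which contains the components of $z-G$. Put $\mathfrak p_k=\mathfrak p\cap\mathcal O_k$, and let $K$ be the fraction field of $\mathcal O/\mathfrak p\subset\widehat R$.

Let $\mathcal F$ be the free left $K[D]$-module on the symbols $dw_i$, and write $dw_i^{(j)}=D^jdw_i$. For $\varphi$ in the localization $\mathcal O_{\mathfrak p}$, set
$$d\varphi=\sum_{i,j}\frac{\partial\varphi}{\partial w_i^{(j)}}\,dw_i^{(j)}\in\mathcal F,$$
the coefficients being reduced modulo $\mathfrak p$. Then $dD\varphi=Dd\varphi$. Hence the $K$-span $M$ of $d\mathfrak p$ is a submodule. Put $\Omega=\mathcal F/M$.

We recall that $K[D]$ is a left and right principal ideal domain. The torsion submodule of a finitely generated $K[D]$-module is finite-dimensional over $K$, and the quotient by it is free.

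**PROPOSITION 6.1.** *The module $\Omega$ has no torsion.*

We postpone the proof to the end of the section. Its purpose is to yield the following identity.

**PROPOSITION 6.2.** *There exist a finite column $\Phi$ of elements of $\mathfrak p$ that includes $z-G$, an element $\Delta\in\mathcal O\setminus\mathfrak p$, and a matrix $\mathcal Q$ of differential operators with coefficients in $\Delta^{-1}\mathcal O$, with the following property. If $\Phi'$ denotes the linearization of $\Phi$, then every component of*
$$\Phi-\Phi'\mathcal Q\Phi \tag{6.1}$$
*is a quadratic form in finitely many of the $D^j\Phi$, with coefficients in $\Delta^{-1}\mathcal O$.*

*Proof.* For $k\ge k_0$, let $\mathcal F_k$ be the span of the $dw^{(j)}$ with $j\le k$, and let $M_k$ be the span of $d\mathfrak p_k$. We claim that $M\cap\mathcal F_k=M_k$.

A linear functional on $\mathcal F_k$ that kills $M_k$ defines a derivation of $\mathcal O_k/\mathfrak p_k$ into $K$. In characteristic zero, it extends to a derivation of $K$. Since $\mathcal O$ is a polynomial ring over $\mathcal O_k$, the extension defines a functional on $\mathcal F$ that extends the given one and kills $M$. This proves the claim.

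The spaces formed by the coefficients of $dw^{(k)}$ in the elements of $M_k$ increase with $k$, so they are constant from some $k_1$ on. By the claim, $M_{k+1}=M_k+DM_k$ for $k\ge k_1$. Let $\Phi$ generate $\mathfrak p_{k_1}$ and include $z-G$. Then the $dD^j\Phi$ with $j\le k-k_1$ span $M_k$.

Let $\mathfrak m_k$ be the maximal ideal of the regular local ring $(\mathcal O_k)_{\mathfrak p_k}$. The Jacobian matrix of $\mathfrak p_k$ with respect to all the variables has rank equal to the height of $\mathfrak p_k$. For $k=k_0$ this follows from the local parametrization theorem. The equality persists when a polynomial variable is adjoined, by separability.

The partial derivative in $t$ can be omitted here: if $\varphi\in\mathfrak m_k$ and $d\varphi=0$, then $\partial_t\varphi\equiv D\varphi\equiv0$ modulo $\mathfrak p$. Thus $d$ is injective on $\mathfrak m_k/\mathfrak m_k^2$. By Nakayama's lemma, the $D^j\Phi$ with $j\le k-k_1$ generate $\mathfrak m_k$.

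By Proposition 6.1, $\Omega$ is free, so there is a $K[D]$-linear projection of $\mathcal F$ onto $M$. Write the image of $dw$ as $\mathcal Q\,d\Phi$. Since $d\Phi=\Phi'dw$ lies in $M$, we get $d\Phi=\Phi'\mathcal Q\,d\Phi$. Lift the coefficients of $\mathcal Q$ to $\mathcal O_{\mathfrak p}$. The components of (6.1) then lie in some $\mathfrak m_k$ and have zero differential, so they lie in $\mathfrak m_k^2$. Take for $\Delta$ a common denominator. □

**A formal family.** Choose $\delta$ so that the finitely many elements of $\mathcal O$ occurring in Proposition 6.2 converge for $|t|\le2\delta$ and small $j^{k_0}w$. Let $\alpha,\beta,N,\xi$ be given, and put $\Pi=(t-\alpha)(t-\beta)$. Let $k\ge N$ bound the orders of all the functions, operators, quadratic forms and boundary conditions involved.

Substitute $y=\varepsilon\xi+\varepsilon^2\eta$ and $z=\hat z(y)$ in $\Delta$. The result is a series in $\varepsilon$ whose coefficients are differential polynomials in $\eta$. It is not zero. Indeed, if $A_d$ is the lowest term of $\Delta$ in $\widehat R$, the part of degree $d$ in $\eta$ is $\varepsilon^{2d}(A_d(\eta)+O(\varepsilon))$. Let $\varepsilon^l\Delta_*(\eta)$ be the first nonzero term of the series.

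We shall take $\eta$ to be a polynomial divisible by $\Pi^{k+1}$. In case (i), put $\hat y=\varepsilon\xi+\varepsilon^2\eta$. In case (ii), choose polynomials $\xi_i$ divisible by $(t-\beta)^N$ such that the $e'(\xi_i,0)$ form a basis of the target of $e$, and put
$$\hat y=\varepsilon\xi+\varepsilon^2\Big(\eta+\sum c_i(\varepsilon)\xi_i\Big).$$
The equation $e=0$ determines the formal series $c_i$ recursively, and the $c_i(0)$ do not depend on $\eta$.

In both cases, any finite jet of $\eta$ can be prescribed at a point of $(\alpha,\beta)$. We may therefore arrange that $\hat w=(\hat y,\hat z(\hat y))$ satisfies
$$\Phi(\hat w)=0,\qquad\Delta(\hat w)=\varepsilon^l\big(\Delta_0(t)+O(\varepsilon)\big),\qquad\Delta_0\not\equiv0 .$$
The coefficients of $\hat w$ are holomorphic on $|t|\le2\delta$. If $w$ vanishes to order $N$ at a point, then $G(t,j^{k_0}w)$ vanishes there to order at least $2(N-k_0)\ge N$. By induction on the power of $\varepsilon$, it follows that $\hat w$ satisfies all the required boundary conditions.

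**An approximate solution.** Choose $\delta<r'<r''<2\delta$ so that $\Delta_0$ has no zero in $r'\le|t|\le r''$. On $|t|\le r''$ write $\Delta_0=P_0U_0$, with $P_0$ a real monic polynomial and $U_0$ nowhere zero. Successive divisions by $P_0$ give a formal factorization $\Delta(\hat w)=\varepsilon^l\hat P\hat U$, where $\hat P=P_0+O(\varepsilon)$ is monic of the same degree.

Put $\kappa=4k+2$, and let $w^l$ be the truncation of $\hat w$ modulo $\varepsilon^{l+1}$. Formal division gives
$$\hat w=w^l+\varepsilon^{l+1}\big(\hat\rho+(\hat P\Pi)^{\kappa+k}\hat q\big),$$
where $\hat\rho$ is a polynomial in $t$ of degree less than that of $(\hat P\Pi)^{\kappa+k}$.

For polynomials $P,\rho$ of the same form as $\hat P,\hat\rho$, put $S=P\Pi$ and $w=w^l+\varepsilon^{l+1}\rho$. Consider the conditions
$$P\ \text{divides}\ \varepsilon^{-l}\Delta(w),\qquad S^\kappa\ \text{divides}\ \Phi(w),\qquad w\ \text{satisfies the boundary conditions}. \tag{6.2}$$
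The function $\varepsilon^{-l}\Delta(w)$ is holomorphic at $\varepsilon=0$, and remainders are given by Cauchy integrals over $|t|=r''$. So (6.2) is a finite system of real analytic equations in $\varepsilon$ and the coefficients of $P$ and $\rho$. It is unaffected when a multiple of $S^{\kappa+k}$ is added to $\rho$. Consequently $(\hat P,\hat\rho)$ is a formal solution.

Artin's theorem [2] states that a formal solution of a finite analytic system can be matched to any finite order by a convergent solution. Let $(P,\rho)$ be a convergent solution that agrees with $(\hat P,\hat\rho)$ modulo $\varepsilon^{2l+3}$, and let $q$ be the truncation of $\hat q$ at that order. Then
$$w_0:=w^l+\varepsilon^{l+1}(\rho+S^{\kappa+k}q)$$
satisfies (6.2). Uniformly on $|t|\le r''$, we have
$$w_0=\varepsilon(\xi,0)+O(\varepsilon^2),\qquad\Delta(w_0)=\varepsilon^l(\Delta_0+O(\varepsilon)),\qquad\Phi(w_0)=O(\varepsilon^{2l+3}).$$

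**Newton's method.** Fix a small real $\varepsilon\ne0$. Put $r_n=r'+2^{-n}(r''-r')$ and
$$w_{n+1}=w_n-\mathcal Q(w_n)\Phi(w_n),\qquad e_n=\max_{|t|\le r_n}|\Phi(w_n)| .$$
Assume inductively that, on $|t|\le r_n$, the function $w_n$ is holomorphic, $S^\kappa$ divides $\Phi(w_n)$, and $j^k(w_n-w_0)$ is divisible by $S$ and bounded by $|\varepsilon|^{l+1}$.

Then $\Delta(w_n)/(\varepsilon^lP)$ is holomorphic. It is within $O(\varepsilon)$ of $U_0$ on $|t|=r_n$, hence also inside, and so it is bounded away from zero. It follows that $w_{n+1}$ is holomorphic, and that $j^k(w_{n+1}-w_n)$ is divisible by $S^{\kappa-2k-1}=S^{\kappa/2}$.

By Taylor's formula, $\Phi(w_{n+1})$ is the sum of (6.1), evaluated at $w_n$, and a term quadratic in $j^k(w_{n+1}-w_n)$. Both are divisible by $S^\kappa$. Cauchy's estimates and the maximum principle give a constant $C\ge1$, independent of $n$ and $\varepsilon$, such that
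$$\max_{|t|\le r_{n+1}}|j^k(w_{n+1}-w_n)|\le C^{n+1}|\varepsilon|^{-l}e_n,\qquad e_{n+1}\le C^{n+1}|\varepsilon|^{-2l}e_n^2 .$$

The numbers $b_n=C^{n+2}|\varepsilon|^{-2l}e_n$ satisfy $b_{n+1}\le b_n^2$ and $b_0=O(\varepsilon^3)$. The corrections therefore sum to $O(\varepsilon^{l+3})$, which closes the induction. The limit $w_\varepsilon$ solves $\Phi=0$, and hence (3.1), on $|t|<r'$. It is real for real $t$, and has the same $k$-jets as $w_0$ at $\alpha$ and $\beta$. This proves Theorem 3.1, subject to Proposition 6.1.

**Proof of Proposition 6.1.** The idea is as follows. By (3.1), a torsion mode must vary rapidly along every small path $y$. On the other hand, its leading rate of variation is a total derivative, and so can be lowered by a suitable choice of path. We make this precise with nonarchimedean absolute values.

We use the following facts from [13, §§5.4, 6.2–6.6]. Over a field of characteristic zero with nonzero derivation, every finite-dimensional differential module is cyclic. Suppose moreover that the field $\mathbb F$ is complete for a nonarchimedean absolute value, and that $D$ has operator norm $1$. The *rates* of a module are the numbers $\max(1,\text{spectral radius of }D)$ for its Jordan–Hölder factors. Then:

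**[R1]** The module is a direct sum of submodules, each of which has a single rate.

**[R2]** The rates of $\mathbb F[D]/\mathbb F[D]\sum c_jD^j$ are the numbers $\max(1,|\zeta|)$, where $\zeta$ ranges over the roots of $\sum c_jX^j$.

Suppose that the torsion submodule $T$ of $\Omega$ has dimension $r\ge1$. Write
$$T\cong K[D]\Big/K[D]\sum_{j=0}^rc_jD^j,\qquad c_j\in\mathcal O/\mathfrak p\subset\widehat R,\quad c_r\ne0 .$$

*Step 1: balls of small paths.* Let $\mathcal C$ be a differentially closed field containing the convergent series in $t$ [17]. It is algebraically closed. If $b_0,b_1$ are nonzero differential polynomials in one variable over $\mathcal C$, and $b_1$ has lower order than $b_0$, then $b_0=0$, $b_1\ne0$ has a solution in $\mathcal C$.

Let $\Bbbk$ be the field of Hahn series in $\varepsilon$, with real exponents and coefficients in $\mathcal C$. We set $|\varepsilon^s|=e^{-s}$ and let $D$ act on the coefficients. This field is spherically complete: every nested family of balls has nonempty intersection [3].

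Let $\eta$ be a vector of differential indeterminates of the same dimension as $y$. Let $\mathbb F$ be the completion of $\Bbbk(\eta,\eta',\dots)$ for the Gauss norm, which assigns to a polynomial the largest absolute value of its coefficients. The residue field of $\mathbb F$ is $\mathcal C(\eta,\eta',\dots)$, and $D$ has norm $1$.

A *ball* will mean a set $B=\{y:|y-y_0|\le\varrho\}$ of vectors over $\Bbbk$, with $\varrho=|\varepsilon^s|>0$, that is contained in $B_0=\{|y|\le|\varepsilon|\}$. The substitution $y=y_0+\varepsilon^s\eta$ maps $\widehat R$ into $\mathbb F$ and commutes with $D$. It is injective: if $A_d$ is the lowest term of $A$, then the part of degree $d$ in $\eta$ of the image is $\varepsilon^{sd}A_d(\eta)$ plus smaller terms. So it embeds $K$ in $\mathbb F$.

The resulting absolute value $|A|_B$ does not depend on the center. For $A\ne0$ in $\widehat R$, let $\bar A$ be the residue of its image after normalization by a power of $\varepsilon$. This is a nonzero differential polynomial in $\eta$ over $\mathcal C$.

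Expand the image of $A$ according to the degree in $\eta$. For a fixed center, this shows that $|A|_B$ is a continuous, piecewise monomial function of $\varrho$. Its exponent just above $\varrho$ is the total degree of $\bar A$. Its exponent just below $\varrho$ is the multiplicity of $\bar A$ at $0$. If the center is moved to $y_0+\varepsilon^s\eta_0$, with $\eta_0$ over $\mathcal C$, the latter becomes $\operatorname{mult}_{\eta_0}\bar A$, the lowest degree occurring in $\bar A(\eta_0+\eta)$.

*Step 2: on every ball, all the rates of $\mathbb F\otimes T$ exceed $1$.* The partial derivatives on $\widehat R$ define linear functionals on $\Omega$, and these show that the $dy_i^{(j)}$ are independent over $K$. So the submodule generated by $dy$ is free, and $T$ embeds in the quotient $\Omega_0$ of $\Omega$ by this submodule.

The module $\Omega_0$ is generated by $dz$. By (3.1),
$$dz=\sum_{j\le k_0}a_jD^jdz\quad\text{in }\Omega_0,\qquad|a_j|_B\le|\varepsilon|<1 . \tag{6.3}$$
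The largest absolute value of the coefficients is a submultiplicative norm on $\mathbb F[D]$. Hence the rows of $\mathrm{Id}-\sum a_jD^j$ are independent, and $\Omega_0$ is finite-dimensional.

Let $\upsilon$ be the projection of $dz$ on the summand of rate $1$ of $\mathbb F\otimes\Omega_0$. Fix a norm on that summand and put $m_j=\max_{i\le j}|D^i\upsilon|$. By (6.3), $m_j\le|\varepsilon|\,m_{j+k_0}$. Since $m_j$ grows subexponentially, $\upsilon=0$. As $dz$ generates, the summand is zero.

By [R2], we conclude that $c_0\ne0$ and
$$\mu(B):=\max_{j\ge1}|c_j/c_0|_B^{1/j}<1\quad\text{for every ball }B. \tag{6.4}$$
The smallest absolute value of a root of $c(X)=\sum c_jX^j$ is $1/\mu(B)$. Let $\mathcal J$ be the set of indices attaining the maximum in (6.4), and put
$$\mathcal E_B(X)=\bar c_0+\sum_{j\in\mathcal J}\bar c_jX^j .$$
The roots of $\mathcal E_B$ are the normalized residues $\bar\zeta$ of the roots $\zeta$ of $c$ with $|\zeta|=1/\mu(B)$.

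*Step 3: these roots have zero variational derivative.* Fix $B$ and a component $\eta_i$, and write $\partial_j=\partial/\partial\eta_i^{(j)}$. We shall prove that
$$\sum_{j\ge0}(-D)^j\partial_j\bar\zeta=0 . \tag{6.5}$$
Objects with index $-1$ are zero. On $\mathbb F$ we have $\partial_jD=D\partial_j+\partial_{j-1}$ and $|\partial_ja|\le|a|$. Moreover $\partial_ja\to0$ as $j\to\infty$, for each $a$.

Define functionals $v_j:\Omega\to\mathbb F$ by $v_j(d\varphi)=\partial_j\varphi$. They satisfy $v_jD=Dv_j+v_{j-1}$. By Step 2, there is no nonzero morphism of differential modules from $\mathbb F\otimes T$ to $\mathbb F$. By induction on $j$, every $v_j$ therefore vanishes on $T$.

The exterior derivative $d(\sum a\,dw_i^{(j)})=\sum da\wedge dw_i^{(j)}$ is well defined from $\Omega$ to $\bigwedge^2_K\Omega$, and it commutes with $D$. Let the column $\omega$ be a basis of $T$, with $D\omega=A\omega$. Then
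$$D\,d\omega=dA\wedge\omega+A\,d\omega .$$
Let $\theta_j$ be the contraction of $d\omega$ with $v_j$. Since $v_j(\omega)=0$, contraction gives
$$D\theta_j+\theta_{j-1}=(\partial_jA)\,\omega+A\theta_j .$$
By induction on $j$, the components of $\theta_j$ are torsion elements modulo $\mathbb F\otimes T$. But $\mathbb F\otimes(\Omega/T)$ is free. Hence $\theta_j=\Gamma_j\omega$ for matrices $\Gamma_j$ over $\mathbb F$, and
$$\partial_jA=D\Gamma_j+\Gamma_{j-1}+\Gamma_jA-A\Gamma_j,\qquad\Gamma_j\to0 . \tag{6.6}$$
The limit holds because $d\omega$ is a finite sum and $v_j\to0$ pointwise. Both assertions in (6.6) are preserved by a change of basis $\omega\mapsto W\omega$, under which $\Gamma_j$ becomes $(\partial_jW+W\Gamma_j)W^{-1}$.

Adjoin $\zeta$ to $\mathbb F$. The extension is unramified, since the value group is divisible and the residue characteristic is zero. So $D$ and the $\partial_j$ extend with the same properties.

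Rewrite $\sum c_jD^j$ in powers of $D-\zeta$. Because $|\zeta|>1$, the resulting polynomial differs from $c(X+\zeta)$ by terms of smaller norm, when $X$ is given the weight $|\zeta|$. It therefore has a root of absolute value less than $|\zeta|$. By [R1] and [R2], the module $\mathbb F(\zeta)\otimes T$ has a direct summand $T_1$, of dimension $r_1\ge1$, on which all the rates of $D-\zeta$ are less than $|\zeta|$.

Choose a basis adapted to this splitting, and cyclic for $D-\zeta$ on $T_1$. Then $A$ is block diagonal. By [R2], the trace $\tau$ of its first block satisfies $|\tau-r_1\zeta|<|\zeta|$. Taking the trace of the first block in (6.6), we find
$$\partial_j\tau=D\beta_j+\beta_{j-1},\qquad\beta_j\to0 .$$
The series $\sum(-D)^j\partial_j\tau$ therefore telescopes to zero. Passing to normalized residues gives (6.5).

*Step 4: if $\mathcal E_B$ has a root $\bar\zeta\notin\mathcal C$, then for some $\eta_0$ over $\mathcal C$ and some $j\in\mathcal J$,*
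$$\operatorname{mult}_{\eta_0}\bar c_0>\operatorname{mult}_{\eta_0}\bar c_j . \tag{6.7}$$
Choose a component $\eta_i$ on which $\bar\zeta$ depends, and let $q$ be the largest index with $\partial_q\bar\zeta\ne0$. By (6.5), $q\ge1$. Applying $\partial_{2q}$ to (6.5) gives $\partial_q^2\bar\zeta=0$. Thus
$$\bar\zeta=\zeta_0+\zeta_1\eta_i^{(q)},\qquad\zeta_1\ne0 .$$
Here $\zeta_0,\zeta_1$ are algebraic over the field generated over $\mathcal C$ by $\eta_i,\dots,\eta_i^{(q-1)}$ and by the other components with all their derivatives.

The product of the conjugates of $\bar\zeta$ is consequently a quotient $b_0/b_1$ of differential polynomials, where $b_0$ has order $q$ in $\eta_i$ and $b_1$ has lower order in $\eta_i$. Specialize the other components in $\mathcal C$ so that $b_0$ keeps its order and $b_1$ remains nonzero. Since $\mathcal C$ is differentially closed, we obtain $\eta_0$ with $b_0(\eta_0)=0\ne b_1(\eta_0)$.

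Now $\operatorname{mult}_{\eta_0}$ is a valuation, and we extend it to the algebraic closure. Some conjugate of $\bar\zeta$ has positive valuation. That conjugate is a root of $\mathcal E_B$, and (6.7) follows.

*Step 5: conclusion.* Put $\Psi(B)=\mu(B)\varrho^{1/r}$, where $\varrho$ is the radius of $B$. Let $\mathcal B$ be the set of balls $B$ such that $\Psi$ is a nonincreasing function of the radius along the balls between $B$ and $B_0$. It contains $B_0$.

By (6.4), the radii of the members of $\mathcal B$ are at least $\Psi(B_0)^r>0$. By spherical completeness and continuity, the intersection of a chain in $\mathcal B$ belongs to $\mathcal B$. Zorn's lemma gives a minimal member $B$.

Suppose that $\mathcal E_B$ had a root outside $\mathcal C$. By (6.7) and Step 1, along slightly smaller balls with a suitable center, $\mu$ would be a monomial in the radius with exponent at most $-1/r$. Those balls would belong to $\mathcal B$, contrary to minimality.

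So all the roots lie in $\mathcal C$. It follows that $\bar c_j/\bar c_0\in\mathcal C$, and hence $\deg\bar c_j=\deg\bar c_0$, for $j\in\mathcal J$.

If $B\ne B_0$, Step 1 shows that $\mu$ does not decrease when the radius is slightly increased. Then $\Psi$ increases strictly, contrary to $B\in\mathcal B$. If $B=B_0$, take the center $0$. Then $|c_j|_B=|\varepsilon|^{\deg\bar c_j}$, so $\mu(B)=1$, contrary to (6.4). Hence $T=0$. □

## 7. Proof of Theorem 2.2.

In view of Theorem 2.1, it suffices to show that any interval contains a subinterval on which $u_*$ agrees almost everywhere with an analytic function. The state equation then makes $x_*$ analytic there.

All subanalytic sets below are bounded, or are restricted to bounded pieces. We use analytic cell decomposition and Whitney stratification of such sets [9].

**Models.** A *system* consists of an open ball $X\subset\mathbb R^{1+d}$, a bounded, relatively closed subanalytic set $\Sigma\subset X\times\mathbb R^m$, and a bounded continuous subanalytic map $\phi:\Sigma\to\mathbb R^d$. Its trajectories satisfy $(t,q,u)\in\Sigma$ and $q'=\phi(t,q,u)$ a.e. We consider systems together with a trajectory $(q,u_*)$, defined on a subinterval of the given interval, such that:

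**[a]** Every trajectory on that subinterval with the same endpoints has control $u_*$.

Such data exist. Let $q$ consist of $x_*$ and the accumulated running cost, and let $\Sigma$ be defined by $h=0$, $g\le0$ and $|u|\le\|u_*\|_\infty$. On a short interval, [a] follows from strict minimality. By splicing, [a] passes to subintervals.

We speak of a *model* if, in addition:

**[b]** Over no subinterval does the graph of $q$ lie in a subanalytic set of dimension at most $d$.

**[c]** The set $\Sigma$ is partitioned into finitely many *cells*. These are subanalytic analytic manifolds on which $\phi$ is analytic, and which project submersively onto $X$ with connected fibers.

Data satisfying [a] yield a model as follows. Let $Y$ be a subanalytic set of least dimension that contains the graph of $q$ over some subinterval. By shrinking $Y$ and the interval around a point of the graph, we can avoid any given subanalytic set of smaller dimension. We call this *passing to a generic piece*.

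We may thus assume that $Y$ is an analytic manifold. At a point where $q$ is differentiable, $dt\ne0$ on $Y$. So a piece of $Y$ is identified with a ball by an analytic chart whose first coordinate is $t$. Retain only those $u$ for which $(1,\phi)$ is tangent to $Y$. Cell decomposition then gives [c] over a generic piece.

The *type* of a model is $(n_m,\dots,n_0)$, where $n_j$ is the number of cells with fibers of dimension $j$. Choose a model whose type is lexicographically least.

**A costate.** Take a Whitney stratification of the graph of $\phi$, in the variables $(t,q,u,v)$, that is compatible with the cells. After passing to a generic piece, all the strata project submersively to $X$. By Whitney's condition (a), the union of their conormal bundles is closed. It contains no nonzero covector whose $(u,v)$ component vanishes. By compactness, after shrinking $X$, the $(t,q)$ component of such a covector is at most a fixed multiple of its $(u,v)$ component.

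It follows that the time slices of the graph satisfy the bounded slope condition of [6], with a constant bound. It also follows that their Clarke normals are projections of covectors conormal to the stratum through the given point.

By [a], the reference trajectory minimizes $-\int|u-u_*(t)|^2dt$, subject to $q'=v$, the graph constraint, and fixed endpoints. Apply [6, Theorem 2.1] with $R\equiv+\infty$. We obtain $\lambda_0\in\{0,1\}$ and a Lipschitz arc $p$, with $(\lambda_0,p(t))\ne0$, such that for almost every $t$:

1. for some $\tau$, the covector $(\tau,p'(t),0,p(t))$ is conormal to the stratum through the reference point;
2. $\langle p,\phi(t,q,u)\rangle+\lambda_0|u-u_*(t)|^2\le\langle p,q'(t)\rangle$ whenever $(t,q(t),u)\in\Sigma$.

Suppose that $p\equiv0$. Then the fiber of $\Sigma$ over $(t,q(t))$ is $\{u_*(t)\}$ for almost every $t$. (When $d=0$, this follows directly from [a].) So there is just one cell, and it is the graph of an analytic function $u(t,q)$. Hence $q$ solves an analytic differential equation, and $u_*$ is analytic, as required. It remains to exclude the case in which $p\ne0$ on a subinterval.

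**The lifted system.** Let $\mathcal H(t,q,p)$ be the maximum of $\langle p,\phi\rangle$ over the fiber of $\Sigma$. It is subanalytic. It is also continuous, because $\Sigma$ is relatively closed and its cells project submersively.

Define a system with state $(q,p)$, on a small ball where $p\ne0$. Allow those $u$ for which $\langle p,\phi\rangle=\mathcal H$ and some $(\tau,\omega,0,p)$ is conormal to the stratum, and take $(\phi,\omega)$ as the velocity. By submersivity, $\omega$ is unique. By the closedness and the bound noted above, these data form a system. It has the trajectory $(q,p,u_*)$, and it satisfies [a].

Construct a model from it as before, on a connected manifold $Y$ on which $\mathcal H$ is analytic. For each old cell $C$, let $C_Y$ be its pullback over $Y$. This is a connected analytic manifold. There are two possibilities.

If the retained part of $C_Y$ has empty interior, then over a generic piece it splits into cells of smaller fiber dimension than $C$.

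Otherwise, $\langle p,\phi\rangle=\mathcal H$ on all of $C_Y$, by analyticity. For a local analytic section $s$ of $C$, put
$$\mathcal H_s=\langle p,\phi(t,q,s(t,q))\rangle .$$
Since $\langle p,\phi\rangle$ is constant on the fibers of $C_Y$, the conormal condition holds throughout $C_Y$, with the analytic function $\omega=-D_q\mathcal H_s$. Tangency to $Y$ is then an analytic condition that holds on an open subset of $C_Y$, and hence everywhere. So $C_Y$ is retained entirely, as a single cell.

By the minimality of the type, the second possibility occurs for every cell. Thus, for every local section $s$ of every cell, $\mathcal H_s=\mathcal H$ on $Y$, and the field
$$\partial_t+D_p\mathcal H_s\cdot\partial_q-D_q\mathcal H_s\cdot\partial_p$$
is tangent to $Y$. This field annihilates both $\langle p,dq\rangle-\mathcal H_s\,dt$ and its exterior derivative. Consequently the curve $(t,q,p)$ is almost everywhere tangent to the distribution $\ker\vartheta\cap\ker d\vartheta$, where
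$$\vartheta=\big(\langle p,dq\rangle-\mathcal H\,dt\big)\big|_Y .$$

By [b], the projection of $Y$ to $X$ is a submersion somewhere. Since $p\ne0$, the form $\vartheta$ is not identically zero. On a generic piece, the distribution therefore has constant rank less than $\dim Y$. It is involutive, being the characteristic distribution of a form. By the analytic Frobenius theorem, the curve lies over some subinterval in an analytic manifold of dimension less than $\dim Y$. This contradicts the choice of $Y$. □
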